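# Coherent Belief Change as Conditioning: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friedman and Halpern proved that coherent change of plausibility can be simulated by conditioning on a prior. Their theorem concerns synchronous systems with perfect recall in which agents assign plausibility only to points they consider possible. The simulation retains six standard properties of plausibility assignments, one of them, uniformity, under a persistence assumption. It preserves the formulas in which no temporal operator occurs inside a knowledge or conditional operator. We give a shorter proof, in which one construction and one calculation cover all the cases. The idea is to add to the system a public signal on which nothing in the original system depends. Every new run is then a faithful copy of an old one. As a result, under the same hypotheses, all formulas of the logic of knowledge, plausibility, and time are preserved, as Friedman and Halpern conjectured.

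## 1 Introduction

A commuter may believe on Monday that the bus is faster than the train, and believe the opposite on Tuesday. If our model of her records no relevant observation, the change does not look like conditioning. But the model may be incomplete: perhaps she conditioned on something that we left out. We would like to know when such an explanation is available.

For probability, the question was answered by Diaconis and Zabell [DZ82]. On a finite space, any change that keeps null events null is the result of conditioning in a larger space. Huttegger [Hut24] extends this result to sets of possible posteriors and relates it to the reflection principle. Friedman and Halpern [FH97] study the question for *plausibility measures*, which include probability measures and ordinal rankings as special cases. They allow many agents and infinitely many time steps. Their development culminates in a representation theorem, stated in two versions [FH97, Section 4.2]. It says that, under the assumptions reviewed below, a coherent system can be embedded in one whose agents condition on priors. The embedding preserves *temporally linear* formulas, and they conjecture that this restriction can be removed.

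Their proof [FH97, Appendix A.5] uses countably many copies of the system. Copy $m$ supplies the plausibilities for time $m$, after which its states are frozen, and the copies are ranked lexicographically. The frozen runs no longer imitate the original ones, so they must be tracked separately. The prior is then modified for reflexivity, rebuilt with a second operation for uniformity, and rebuilt again for state-determined plausibilities. After each change, the semantics of conditionals has to be checked anew.

We keep three of their ideas: combining posteriors lexicographically, grouping runs by their initial plausibility space, and adding a last layer to obtain reflexivity. Lexicographic combination is also familiar from probability theory [BBD91, Hal10]. What we change is the way an old posterior is discarded. At every step, a natural number is announced to all the agents. We use an ultrafilter to spread the current posterior over the possible announcements, so that it gives no weight to any single one. Whatever is announced, conditioning removes the old posterior and exposes the next. This is a qualitative version of the failure of conglomerability for finitely additive probability, which goes back to de Finetti; see [Dub75, KSS96]. The related ability of plausibility measures to model lotteries is studied in [FHK00].

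No run is now frozen, and preservation of truth is the usual induction for a bounded morphism [BRV01]. We also put all the relevant posteriors in a single lexicographic sum from the outset, so that its conditional values need to be computed only once. The existence of ultrafilters and of well-orderings are the only outside facts that we use. Neither is needed for the first version of the theorem.

Section 2 recalls the framework. Section 3 states the theorem, describes the construction informally, and shows by an example why we allow infinitely many announcements. Section 4 concludes, and Appendix A contains the proof.

## 2 Knowledge, Plausibility, and Time

All the notions in this section are those of [FH97]. We express them in terms of sets of runs, which avoids repeated translation between runs and points.

### 2.1 Plausibility Measures

A *plausibility space* is a pair $(W,\mathrm{Pl})$, where the *plausibility measure* $\mathrm{Pl}$ maps the subsets of $W$ to a partially ordered set and is monotone:

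> **A1** $A\subseteq B$ implies $\mathrm{Pl}(A)\le \mathrm{Pl}(B)$.

We discard values that are not attained, so the least value is $\bot=\mathrm{Pl}(\emptyset)$ and the greatest is $\top=\mathrm{Pl}(W)$. A set of plausibility $\bot$ is *null*. The measure is *qualitative* if it has two further properties:

> **A2** For pairwise disjoint $A,B,C$, the inequalities $\mathrm{Pl}(A\cup B)>\mathrm{Pl}(C)$ and $\mathrm{Pl}(A\cup C)>\mathrm{Pl}(B)$ together imply $\mathrm{Pl}(A)>\mathrm{Pl}(B\cup C)$.
>
> **A3** The union of two null sets is null.

It is a *ranking* if its values are totally ordered and $\mathrm{Pl}(A\cup B)=\max(\mathrm{Pl}(A),\mathrm{Pl}(B))$ for all $A,B$.

### 2.2 Multi-Agent Systems

A *run* $r$ assigns to each time $m\in\mathbb N$ a global state $r(m)=(r_e(m),r_1(m),\dots,r_n(m))$, made up of a state for the environment and a local state for each agent. A *system* $\mathcal I=(\mathcal R,\pi,\mathcal P_1,\dots,\mathcal P_n)$ consists of a set $\mathcal R$ of runs, a truth assignment $\pi$ at each global state, and a plausibility space $\mathcal P_i(r,m)$ for each agent $i$ and each *point* $(r,m)$. The underlying set of $\mathcal P_i(r,m)$ is a set of points.

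At $(r,m)$, agent $i$ *considers possible* the points at which her local state is $r_i(m)$. The system is *synchronous* if these points always have time $m$. All our systems are synchronous and satisfy the following condition:

> **CONS** At $(r,m)$, agent $i$ considers possible every point in the underlying set of $\mathcal P_i(r,m)$.

From now on we suppress the agent where we can. Every condition is required, and every construction is carried out, for each agent. Define
$$
\begin{aligned}
K_{r,m}&=\{s\in\mathcal R: s_i(m)=r_i(m)\},\\
W_{r,m}&=\{s\in\mathcal R:(s,m)\text{ is in the underlying set of }\mathcal P(r,m)\}.
\end{aligned}
$$
For each $m$, the *information sets* $K_{r,m}$ partition $\mathcal R$. By CONS, $W_{r,m}\subseteq K_{r,m}$. *Perfect recall* says that $K_{r,m+1}\subseteq K_{r,m}$. For $S\subseteq\mathcal R$, let $p_{r,m}(S)$ be the plausibility of $(S\cap W_{r,m})\times\{m\}$ in $\mathcal P(r,m)$. Thus $p_{r,m}$ is a plausibility measure on all of $\mathcal R$.

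The language $\mathcal L^{KCT}$ is built from primitive propositions using Boolean connectives, knowledge operators $\mathsf K_i$, conditionals $\to_i$, and the next-time operator $\bigcirc$. Write $[\![\varphi]\!]_m$ for the set of runs $r$ with $(\mathcal I,r,m)\models\varphi$. Primitive propositions are evaluated by $\pi$, Boolean connectives are classical, and

- $r\in[\![\bigcirc\varphi]\!]_m$ iff $r\in[\![\varphi]\!]_{m+1}$;
- $r\in[\![\mathsf K_i\varphi]\!]_m$ iff $K_{r,m}\subseteq[\![\varphi]\!]_m$;
- $r\in[\![\varphi\to_i\psi]\!]_m$ iff $p_{r,m}([\![\varphi]\!]_m)=\bot$ or $p_{r,m}([\![\varphi\wedge\psi]\!]_m)>p_{r,m}([\![\varphi\wedge\neg\psi]\!]_m)$.

Belief in $\varphi$ is expressed by $\mathsf K_i(\mathit{true}\to_i\varphi)$. The *temporally linear* formulas are those with no occurrence of $\bigcirc$ under any $\mathsf K_i$ or $\to_i$.

### 2.3 Properties of Systems

We want the simulation to retain the following properties. Each is required for all runs and times.

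> **QUAL** $\mathcal P(r,m)$ is qualitative.
>
> **RANK** $\mathcal P(r,m)$ is a ranking.
>
> **NORM** $p_{r,m}(\mathcal R)\neq\bot$.
>
> **REF** $r\in W_{r,m}$, and $p_{r,m}(S)\ne\bot$ whenever $r\in S$.
>
> **SDP** $s\in K_{r,m}$ implies $\mathcal P(s,m)=\mathcal P(r,m)$.
>
> **UNIF** $s\in W_{r,m}$ implies $\mathcal P(s,m)=\mathcal P(r,m)$.

As in [FH97], the treatment of UNIF involves one more condition:

> **PERSIST** For $s\in K_{r,m+1}$, we have $\mathcal P(s,m+1)=\mathcal P(r,m+1)$ iff $\mathcal P(s,m)=\mathcal P(r,m)$.

Given perfect recall, SDP implies PERSIST, since it makes both equalities true.

## 3 Representation by Prior Plausibilities

### 3.1 Coherence and Conditioning

Only the order of plausibility values matters to the logic, so conditioning on a set amounts to restricting the measure to that set. The following condition therefore says that agents condition a prior on what they know.

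> **PRIOR** Each run $r$ has a plausibility space $(D_r,\mathrm{Pl}_r)$, with $D_r\subseteq\mathcal R$, such that $W_{r,m}=D_r\cap K_{r,m}$ and $p_{r,m}(S)=\mathrm{Pl}_r(S\cap W_{r,m})$ for all $m$ and $S$.

A system is *coherent* if null sets of runs remain null: $p_{r,m}(S)=\bot$ implies $p_{r,m+1}(S)=\bot$ for all $r$, $m$, and $S\subseteq\mathcal R$. Under PRIOR and perfect recall, the sets $W_{r,m}$ decrease with $m$, so coherence follows from A1. The representation theorem is a converse.

**Theorem 1.** *Suppose that $\mathcal I$ is synchronous and coherent, has perfect recall, and satisfies CONS and a set of properties $\mathcal A\subseteq\{\mathrm{QUAL},\mathrm{RANK},\mathrm{NORM},\mathrm{REF},\mathrm{SDP},\mathrm{UNIF}\}$. If $\mathrm{UNIF}\in\mathcal A$, suppose also that $\mathcal I$ satisfies PERSIST. Then there are a synchronous system $\mathcal I'$ with perfect recall that satisfies PRIOR and $\mathcal A$, and maps $f:\mathcal R\to\mathcal R'$ and $g:\mathcal R'\to\mathcal R$ with $g(f(r))=r$, such that*
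$$
(\mathcal I',r',m)\models\varphi\quad\text{iff}\quad(\mathcal I,g(r'),m)\models\varphi
$$
*for every run $r'\in\mathcal R'$, time $m$, and formula $\varphi\in\mathcal L^{KCT}$.*

**Proof.** Given in Appendix A.1. ∎

Taking $r'=f(r)$ and $\varphi$ temporally linear gives both versions of the theorem in [FH97, Section 4.2]. The first omits SDP and UNIF, and the second allows them and assumes PERSIST. Taking $\varphi$ arbitrary gives the conjecture made there, and with it a consequence that Friedman and Halpern pointed out.

**Corollary 2.** *Among synchronous systems with perfect recall and CONS, those satisfying PRIOR and those that are coherent have the same valid formulas of $\mathcal L^{KCT}$.*

**Proof.** The first class is contained in the second. By Theorem 1 with $\mathcal A=\emptyset$, a formula that fails somewhere in the second class also fails somewhere in the first. ∎

Informally, a run of $\mathcal I'$ is a run of $\mathcal I$ together with an infinite sequence of announcements. The prior consists of layers, with earlier layers dominating later ones. The layers for a finite sequence $\tau$ hold posteriors of $\mathcal I$ for time $|\tau|$, and shorter sequences come first. Such a layer is certain that the announcements begin with $\tau$, but regards each particular next announcement as null. Once $\sigma$ has been announced, only the layers for $\sigma$ and its extensions survive. The first surviving layer gives the desired posterior. Coherence ensures that the later ones do not revive any of its null sets.

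### 3.2 Example: A Foreseen Change of Mind

Let us return to the commuter. There are two runs, $a$ and $b$. The proposition $q$, that the bus is faster, is always true on $a$ and always false on $b$. The commuter's local state is just the time. On both runs she uses a ranking in which neither run is null. It puts $a$ above $b$ at time 0, and $b$ above $a$ afterwards. This system satisfies the hypotheses of Theorem 1 with all six properties, and the formula
$$
\theta=(\mathit{true}\to q)\ \wedge\ \mathsf K{\bigcirc}(\mathit{true}\to\neg q)\ \wedge\ \mathsf K(q\Leftrightarrow\bigcirc q)
$$
holds at $(a,0)$. Hence $\theta$ also holds at $(f(a),0)$ in $\mathcal I'$.

Finitely many possible announcements would not suffice here. The argument is a special case of one in [FH97, Section 4.1]. Suppose that $\theta$ holds at $(r,0)$ in a system satisfying perfect recall, PRIOR, SDP, RANK, and NORM. Put $p=p_{r,0}$ and $Q=[\![q]\!]_0$. For $s\in K_{r,0}$ and $E=K_{s,1}$, PRIOR and SDP give $p_{s,1}(S)=p(S\cap E)$. The last two conjuncts of $\theta$ then give $p(E\cap Q)\le p(E\setminus Q)$. If there were only finitely many sets $E$, taking maxima would yield $p(Q)\le p(\mathcal R\setminus Q)$. Given NORM, this contradicts the first conjunct.

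## 4 Conclusion

We have derived both versions of the representation theorem of Friedman and Halpern from one lexicographic sum. The simplification and the extension to the full language have a common source: each announcement discards the old posterior on every run, so no run has to stop imitating the original system. In particular, for synchronous systems with perfect recall and CONS, conditioning imposes no laws in $\mathcal L^{KCT}$ beyond those imposed by coherence. The example shows that conditioning can impose more when observations are finitely branching and plausibilities are state-determined rankings.

## A Proofs

### A.1 Proofs for Section 3.1

**Theorem 1.** *Suppose that $\mathcal I$ is synchronous and coherent, has perfect recall, and satisfies CONS and $\mathcal A\subseteq\{\mathrm{QUAL},\mathrm{RANK},\mathrm{NORM},\mathrm{REF},\mathrm{SDP},\mathrm{UNIF}\}$, as well as PERSIST if $\mathrm{UNIF}\in\mathcal A$. Then there are a synchronous system $\mathcal I'$ with perfect recall that satisfies PRIOR and $\mathcal A$, and maps $f:\mathcal R\to\mathcal R'$ and $g:\mathcal R'\to\mathcal R$ with $g(f(r))=r$, such that $(r',m)$ and $(g(r'),m)$ always satisfy the same formulas of $\mathcal L^{KCT}$.*

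**Proof.** We begin with lexicographic sums. Let $(\mu_j)_{j\in J}$ be a well-ordered family of plausibility measures, called *layers*, on a single set. The *level* of a subset $A$ is the first $j$ with $\mu_j(A)\ne\bot$, if there is one. The *sum* of the family is
$$
\mu(A)=\begin{cases}(j,\mu_j(A))&\text{if $A$ has level $j$,}\\ \bot&\text{if $A$ is null in every layer.}\end{cases}
$$
Here $\bot$ is least, and $(j,d)\le(k,e)$ iff $k<j$, or $k=j$ and $d\le e$.

**Lemma 3.** *The sum $\mu$ is a plausibility measure. It is qualitative if every layer is, and it is a ranking if every layer is.*

**Proof.** If $A\subseteq B$ and $A$ has level $j$, then $\mu_j(B)\ge\mu_j(A)>\bot$, so $B$ has level at most $j$. This gives A1.

Suppose that the layers are qualitative. A3 can be checked layer by layer. Let $A,B,C$ satisfy the hypotheses of A2 for $\mu$, and let $j$ be the level of $A\cup B\cup C$. If $\mu_j(A\cup B)=\bot$, then $C$ has level $j$ by A3, contradicting $\mu(A\cup B)>\mu(C)$. So $A\cup B$ has level $j$, and hence $\mu_j(A\cup B)>\mu_j(C)$. Symmetrically, $\mu_j(A\cup C)>\mu_j(B)$. Thus $\mu_j(A)>\mu_j(B\cup C)$. Both sets are null in all earlier layers, so $\mu(A)>\mu(B\cup C)$.

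If the layers are rankings, the values of $\mu$ are totally ordered. If $A\cup B$ has level $j$, then one of $A,B$ has the same $\mu_j$-value as $A\cup B$, and therefore the same $\mu$-value. If $A\cup B$ is null, so are $A$ and $B$. ∎

**Runs.** Let $X=\mathbb N^{\mathbb N}$. Write $x|m$ for the first $m$ entries of $x\in X$. For finite sequences $\sigma,\tau$, write $\sigma\preceq\tau$ if $\sigma$ is a prefix of $\tau$, possibly equal to it. Let $[\sigma]$ be the set of $x\in X$ that begin with $\sigma$.

For $r\in\mathcal R$ and $x\in X$, define the run $r^x$ by
$$
r^x_e(m)=r_e(m),\qquad r^x_i(m)=\langle r_i(m),\,x|m\rangle,
$$
and put $\pi'(r^x(m))=\pi(r(m))$. We identify the set $\mathcal R'$ of these runs with $\mathcal R\times X$. Let $g(r^x)=r$ and $f(r)=r^{(0,0,\dots)}$. Using primes for objects of the new system, we have
$$
K'_{r^x,m}=K_{r,m}\times[x|m]. \tag{1}
$$
The new system is synchronous, and (1) shows that it has perfect recall.

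For each finite sequence $\tau$, choose an ultrafilter $U_\tau$ on $X$ that contains $[\tau]$ and the complement of $[\tau a]$ for every $a\in\mathbb N$. It exists because finitely many sets $[\tau a]$ never cover $[\tau]$. Then
$$
[\sigma]\in U_\tau\quad\text{iff}\quad\sigma\preceq\tau. \tag{2}
$$
Indeed, if $\sigma\preceq\tau$, then $[\sigma]\supseteq[\tau]$. Otherwise $[\sigma]$ is disjoint from $[\tau]$ or contained in some $[\tau a]$. For $A\subseteq\mathcal R'$, put
$$
h_\tau(A)=\{t\in\mathcal R:\{y\in X:t^y\in A\}\in U_\tau\}.
$$
Since $U_\tau$ is an ultrafilter, $h_\tau$ preserves the empty set, binary unions, and binary intersections. By (2), $h_\tau(S\times[\sigma])$ is $S$ if $\sigma\preceq\tau$, and is empty otherwise.

**Priors.** Partition $\mathcal R$ into *classes*. If $\mathcal I$ satisfies PERSIST, the class of $r$ is $\{s\in K_{r,0}:\mathcal P(s,0)=\mathcal P(r,0)\}$. Otherwise it is $\{r\}$. We record the following fact.

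> $(*)$ Let $s\in K_{r,m}$. If $s$ and $r$ are in the same class, then $\mathcal P(s,m)=\mathcal P(r,m)$. Under PERSIST, the converse holds too.

Without PERSIST there is nothing to prove. With it, perfect recall gives $s\in K_{r,k}$ for all $k\le m$, and we apply PERSIST $m$ times.

Fix a class $C$. For each $s\in C$ and each finite sequence $\tau$, define a layer on $\mathcal R'$ by
$$
\mu_{s,\tau}(A)=p_{s,|\tau|}(h_\tau(A)).
$$
Well-order the pairs $(s,\tau)$ so that those with shorter $\tau$ come first. If $\mathrm{REF}\in\mathcal A$, append a last layer $\mu_\infty$, which has value 1 on sets that meet $C\times X$ and value 0 on all others. Let $\mu_C$ be the sum of the layers, and let
$$
D_C=\bigcup_{s\in C,\ k\in\mathbb N}W_{s,k}.
$$
The prior of every run in $C\times X$ is the restriction of $\mu_C$ to $D_C\times X$. We define the plausibility spaces of $\mathcal I'$ from these priors by the equations in PRIOR, so that PRIOR holds.

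The following lemma is the one calculation that the proof requires.

**Lemma 4.** *For every point $(r^x,m)$ and all $S,T\subseteq\mathcal R$,*
$$
p'_{r^x,m}(S\times X)\le p'_{r^x,m}(T\times X)\quad\text{iff}\quad p_{r,m}(S)\le p_{r,m}(T).
$$
*In particular, $S\times X$ is null at $(r^x,m)$ iff $S$ is null at $(r,m)$.*

**Proof.** Let $C$ be the class of $r$, and let $\sigma=x|m$. Call an index $(s,\tau)$ *active* if $s\in K_{r,m}$ and $\sigma\preceq\tau$. For an active index, $p_{s,m}=p_{r,m}$ by $(*)$. Let $j$ be the first active index. Since $(r,\sigma)$ is active, the second coordinate of $j$ is $\sigma$. As $j$ does not depend on $S$, it suffices to show that
$$
p'_{r^x,m}(S\times X)=\begin{cases}(j,p_{r,m}(S))&\text{if }p_{r,m}(S)\ne\bot,\\ \bot&\text{otherwise.}\end{cases} \tag{3}
$$
Replacing $S$ by $S\cap D_C\cap K_{r,m}$ changes neither side: the left by PRIOR and (1), and the right because $W_{r,m}\subseteq D_C\cap K_{r,m}$. So assume that $S\subseteq D_C\cap K_{r,m}$. The left side of (3) is then $\mu_C(A)$, where $A=S\times[\sigma]$.

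If $\sigma\not\preceq\tau$, then $\mu_{s,\tau}(A)=\bot$. If $\sigma\preceq\tau$, then $\mu_{s,\tau}(A)=p_{s,|\tau|}(S)$. This too is $\bot$ when $s\notin K_{r,m}$, because $W_{s,|\tau|}\subseteq K_{s,|\tau|}\subseteq K_{s,m}$, and $K_{s,m}$ is then disjoint from $S$. Thus $A$ is null at every inactive index $(s,\tau)$, while $\mu_j(A)=p_{r,m}(S)$. This proves the first case of (3).

Now suppose that $p_{r,m}(S)=\bot$. At every active index $(s,\tau)$ we have $p_{s,m}(S)=\bot$, so coherence gives $\mu_{s,\tau}(A)=p_{s,|\tau|}(S)=\bot$. If $\mu_\infty$ is present, then $A$ is null there as well. For if there were a run $s\in S\cap C$, then $(*)$ and REF would give $p_{r,m}(S)=p_{s,m}(S)\ne\bot$. Hence $\mu_C(A)=\bot$. ∎

**Formulas.** We show by induction on $\varphi$, for all $m$ at once, that
$$
[\![\varphi]\!]'_m=[\![\varphi]\!]_m\times X.
$$
The cases of primitive propositions, Boolean connectives, and $\bigcirc$ are immediate. The case of $\mathsf K_i$ follows from (1), since $K_{r,m}\times[x|m]\subseteq S\times X$ iff $K_{r,m}\subseteq S$. The clause for $\to_i$ asks only whether one truth set is null and whether another is strictly more plausible than a third. By the induction hypothesis and Lemma 4, the answers at $(r^x,m)$ and at $(r,m)$ agree.

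**Properties.** It remains to check the members of $\mathcal A$. Fix a point $(r^x,m)$, and let $C$ be the class of $r$.

- *QUAL and RANK.* The map $A\mapsto h_\tau(A)\cap W_{s,|\tau|}$ preserves the empty set, binary unions, and disjointness. So $\mu_{s,\tau}$ inherits either property from $\mathcal P(s,|\tau|)$. The layer $\mu_\infty$ is a qualitative ranking; for A2, the hypotheses force the second and third sets to have value 0 and the first to have value 1. Lemma 3 transfers the property to $\mu_C$, and hence to its restrictions.
- *NORM.* Apply Lemma 4 with $S=\mathcal R$.
- *REF.* We have $r\in W_{r,m}\subseteq D_C\cap K_{r,m}$, so $r^x\in W'_{r^x,m}$. Every set containing $r^x$ is non-null in $\mu_\infty$, and hence in $\mu_C$.
- *SDP and UNIF.* In either case $\mathcal I$ satisfies PERSIST. Runs with the same prior and the same information set have the same posterior. So it suffices to show that $s\in C$ whenever $s^y\in K'_{r^x,m}$ (for SDP) or $s^y\in W'_{r^x,m}$ (for UNIF). For SDP, we have $s\in K_{r,m}$, so $\mathcal P(s,m)=\mathcal P(r,m)$, and $(*)$ gives $s\in C$. For UNIF, we have $s\in D_C$, so $s\in W_{t,k}\subseteq K_{t,k}$ for some $t\in C$ and some $k$. Then $\mathcal P(s,k)=\mathcal P(t,k)$, and $(*)$ again gives $s\in C$.

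This proves Theorem 1. ∎

**Remark 5.** If $\mathcal A$ contains neither SDP nor UNIF, different runs need not share a prior, and the axiom of choice can be avoided. Take singleton classes. In the prior of $r^x$, keep only the layers $(r,x|k)$ for $k\in\mathbb N$, followed by $\mu_\infty$ if $\mathrm{REF}\in\mathcal A$. For this prior, let $U_{x|k}$ be the principal ultrafilter at the sequence obtained by adding 1 to the $(k+1)$st entry of $x$. Then (2) holds whenever $\sigma$ and $\tau$ are prefixes of $x$. These are the only instances used at $r^x$, so the rest of the proof is unchanged.

## References

[BBD91] L. Blume, A. Brandenburger, and E. Dekel. Lexicographic probabilities and choice under uncertainty. *Econometrica*, 59(1):61–79, 1991.

[BRV01] P. Blackburn, M. de Rijke, and Y. Venema. *Modal Logic*. Cambridge University Press, 2001.

[Dub75] L. E. Dubins. Finitely additive conditional probabilities, conglomerability and disintegrations. *Annals of Probability*, 3(1):89–99, 1975.

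[DZ82] P. Diaconis and S. L. Zabell. Updating subjective probability. *Journal of the American Statistical Association*, 77(380):822–830, 1982.

[FH97] N. Friedman and J. Y. Halpern. Modeling belief in dynamic systems. Part I: Foundations. *Artificial Intelligence*, 95(2):257–316, 1997. Section numbers refer to arXiv:cs/0307070.

[FHK00] N. Friedman, J. Y. Halpern, and D. Koller. First-order conditional logic for default reasoning revisited. *ACM Transactions on Computational Logic*, 1(2):175–207, 2000. Preprint: arXiv:cs/9808005.

[Hal10] J. Y. Halpern. Lexicographic probability, conditional probability, and nonstandard probability. *Games and Economic Behavior*, 68(1):155–179, 2010. arXiv:cs/0306106.

[Hut24] S. M. Huttegger. Superconditioning. *Philosophical Studies*, 181(4):811–833, 2024.

[KSS96] J. B. Kadane, M. J. Schervish, and T. Seidenfeld. Reasoning to a foregone conclusion. *Journal of the American Statistical Association*, 91(435):1228–1235, 1996.
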